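# A series test for the almost sure behaviour of rank nearest neighbor estimators of conditional density and mode

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mehra, Ramakrishnaiah and Sashikala (2000) gave a pointwise law of the iterated logarithm and a uniform order bound for rank nearest neighbor (RNN) estimators of a conditional density and its derivatives. We give a series whose convergence or divergence decides whether the standardized error crosses a prescribed boundary finitely or infinitely often. The kernels are Lipschitz with compact support, and the locations lie in an interior compact set near which the density is bounded above and below. Locations, bandwidths $a,h$ and levels $\psi\to\infty$ are otherwise arbitrary, subject to $a\to0$, $h\log^3n=O(1)$, $\psi^2=O(\log n)$ and $\psi^2=o(nah)$. For regular bandwidth sequences with $\psi^6=O(nah)$, the criterion becomes a Kolmogorov type test involving the covering numbers of the set of locations. If these numbers grow polynomially and $\log^3n=O(nah)$, the squared maximal deviation obeys a second-order law of the iterated logarithm with limit set $[-1,3]$, whatever the shape of the set. Under further smoothness and bandwidth conditions, the last two results also hold for the conditional mode.

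*Key words and phrases:* Conditional density, conditional mode, rank nearest neighbor estimators, upper functions, integral test, law of the iterated logarithm.

## 1. Introduction

Let $(X_i,Y_i)$, $i\ge1$, be i.i.d. random vectors in the plane. Suppose that $X_1$ has a continuous d.f. $F$, and that $Y_1$ given $X_1=x$ has a density $g_x$. Put $U_i=F(X_i)$ and $W_i=(U_i,Y_i)$. Then $W_1$ has a density $g$ with $g(F(x),y)=g_x(y)$. We index locations by $z=(u,y)$ with $u=F(x)$, write $g^{(j)}=\partial^jg/\partial y^j$, and let $M(u)=\arg\max_yg(u,y)$ be the conditional mode.

Mehra, Ramakrishnaiah and Sashikala (2000), referred to below as MRS, introduced the smoothed RNN estimators

$$
\hat g^{(j)}(n,a,h,z)=\frac{\sum_{i\le n}k_1\big((G_n(u)-G_n(U_i))/a\big)\,k_2^{(j)}\big((y-Y_i)/h\big)}{h^{1+j}\sum_{i\le n}k_1\big((G_n(u)-G_n(U_i))/a\big)} .\tag{1.1}
$$

Here $k_1,k_2$ are kernels, $a,h$ are bandwidths, and $G_n$ is the empirical d.f. of $U_1,\dots,U_n$. Almost surely $G_n\circ F$ is the empirical d.f. of $X_1,\dots,X_n$, so (1.1) can be computed at a given $x$ without knowing $F$. For bandwidth sequences $a_n,h_n$ we write $\hat g_n^{(j)}(z)$, and $M_n(u)$ denotes any maximizer of $\hat g_n^{(0)}(u,\cdot)$.

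Theorem 2.1 of MRS gives a law of the iterated logarithm (LIL) at a fixed point, and a uniform a.s. bound of order

$$\tau_{nj}=\big(\log n/(na_nh_n^{1+2j})\big)^{1/2}.$$

Among its hypotheses are $na_n^2h_n^{1+2j}/\log n\to\infty$ and, for the uniform bound, a moment condition on $Y_1$. Their Theorem 2.2 carries both statements over to $M_n$.

For related estimators the exact first-order constants are known. Pointwise laws were proved by Hall (1981), Horváth and Yandell (1988) and Einmahl and Mason (1997). Uniform laws of the logarithm were proved by Stute (1984), Deheuvels and Mason (1992), Einmahl and Mason (2000), Giné and Guillou (2002) and Mason (2004), and uniformly in the bandwidth by Varron and Van Keilegom (2011). Mokkadem and Pelletier (2003) proved the LIL for the unconditional kernel mode, and Chen et al. (2016) gave uniform rates for conditional modes. A first-order law does not decide whether a boundary is crossed when its ratio to the critical boundary tends to one.

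The purpose of this paper is to settle that question for (1.1). Theorem 2.1 is a necessary and sufficient condition for infinitely many crossings, in the range of bandwidths and levels specified in (2.2). It treats points, curves, rectangles and irregular sets in one statement. It needs no monotonicity or continuity of the boundary or of the bandwidths, and it remains valid where Gaussian tail approximations fail. Theorem 2.2 gives explicit forms of the test and a LIL for the maximal deviation itself. Theorem 2.3 treats the mode. We know of no earlier test of this kind for RNN estimators, or for the maximal deviation of kernel density estimators over general sets.

The models for these results are as follows.

- Integral tests go back to Kolmogorov, Erdős (1942), Feller (1943) and Chung, Erdős and Sirao (1959). Chan and Lai (2006) obtained such tests from a theory of asymptotically Gaussian fields.
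- A test involving the entropy of an arbitrary parameter set appears, for dynamical random walks, in Khoshnevisan, Levin and Méndez-Hernández (2006).
- Second-order limits of $\log\log n$ type were found for Erdős–Rényi maxima by Deheuvels, Devroye and Lynch (1986).

Our proofs use Poissonization, as in Deheuvels and Mason (1992), and a likelihood ratio treatment of maxima in the spirit of Nardi, Siegmund and Yakir (2008).

Section 2 contains the assumptions, some standard facts and the main results. Section 3 contains the proofs. Section 4 gives examples and shows that two of the hypotheses of Theorem 2.2 cannot be omitted.

## 2. Assumptions and preliminaries

Fix an integer $j\ge0$, a nondegenerate compact interval $J$, and an open interval $J'$ with $J\subset J'\subset(0,1)$. The letters $c,C$ denote positive constants that may change from line to line, and $x\asymp x'$ means $cx\le x'\le Cx$.

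ASSUMPTIONS.

**A.I.** The density $g$ is bounded on $J'\times\mathbb R$. The set $D\subset J\times\mathbb R$ is compact, and $g$ is bounded away from zero on a neighbourhood of $D$.

**A.II.** The kernels $k_1,k_2$ vanish outside $[-1,1]$ and have integral one. The functions $k_1$ and $k_2^{(j)}$ are Lipschitz on $\mathbb R$.

**A.III.** (i) $a_n\to0$, $h_n\log^3n=O(1)$ and $m_n:=na_nh_n\to\infty$. (ii) For $3\le n\le n'$,
$$|\log(a_{n'}/a_n)|+|\log(h_{n'}/h_n)|\le C\{\log(n'/n)+1/\log n\}.$$

**A.IV.** The density $g$ is uniformly continuous on $J'\times\mathbb R$, and for every $\varepsilon>0$
$$\sup_{u\in J}\ \sup_{|y-M(u)|\ge\varepsilon}\{g(u,y)-g(u,M(u))\}<0 .$$
The functions $g$ and $g^{(2)}$ are Lipschitz near $\Gamma=\{(u,M(u)):u\in J\}$, and $g^{(2)}<0$ on $\Gamma$.

Theorem 2.1 uses only A.I and A.II. Condition A.III(ii) holds, for example, if $a_n,h_n$ decrease and $na_n,nh_n$ increase. Under A.IV the function $M$ is continuous on $J$, and $D=\Gamma$ is allowed in A.I.

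For $\omega=(n,a,h,z)$ put $m=nah$ and

$$K(x_1,x_2)=k_1(x_1)k_2^{(j)}(x_2),\qquad K_\omega(w)=K\Big(\frac{u-w_1}{a},\frac{y-w_2}{h}\Big),\qquad v_\omega=nEK_\omega^2(W_1).$$

The centring and the standardized error are

$$
\bar g^{(j)}(\omega)=\frac{EK_\omega(W_1)}{ah^{1+j}},\qquad Z(\omega)=\frac{nah^{1+j}}{\sqrt{v_\omega}}\big\{\hat g^{(j)}(\omega)-\bar g^{(j)}(\omega)\big\}.\tag{2.1}
$$

Along bandwidth sequences we write $\bar g_n^{(j)}(z)$ and $Z_n(z)$. For $z\in D$ and small bandwidths, $v_\omega\asymp m$. If $g$ is continuous, then $v_\omega/m\to\sigma_j^2(z):=g(z)\|K\|_2^2$ uniformly on $D$.

We shall use the following standard facts. For (a), and the exponential formula behind (b), see Last and Penrose (2018). Part (c) is the Berry–Esseen bound for compound Poisson laws (Michel (1993)), and (d) is due to Kochen and Stone (1964).

PROPOSITION 2.1. *Let $\Pi$ be a Poisson process with intensity $\nu$. Let $f$ be bounded and vanish outside a set of finite measure. Write $\Pi(f)$ and $\nu(f)$ for its integrals, and $\|f\|^2=\nu(f^2)$.*

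(a) *The variable $\Lambda_f=\exp\{\Pi(f)-\nu(e^f-1)\}$ has mean one. Under $dP_f=\Lambda_f\,dP$, the process $\Pi$ is Poisson with intensity $e^f\nu$.*

(b) *$P\{|\Pi(f)-\nu(f)|>\sqrt{2x}\,\|f\|+x\|f\|_\infty\}\le2e^{-x}$ for $x>0$.*

(c) *The d.f. of $(\Pi(f)-\nu(f))/\|f\|$ differs from the standard normal d.f. by at most $C\|f\|_\infty/\|f\|$.*

(d) *If events $A_i$ satisfy $\sum P(A_i)=\infty$ and $\sum_{i,l\le N}P(A_i\cap A_l)\le C(\sum_{i\le N}P(A_i))^2$ for large $N$, then $P(A_i\text{ i.o.})>0$.*

**Main results.** A *barrier point* is a triple $\alpha=(\omega,s,\psi)$ with $n\ge3$, $z\in D$, $s\in\{-1,1\}$ and $\psi>0$. It is *crossed* if $sZ(\omega)>\psi$. A nonrandom set $\mathcal A$ of barrier points is *admissible* if, for some constant $C_0$ and some sequence $1\ge\varepsilon_n\to0$, all its points satisfy

$$
a\le\varepsilon_n,\qquad h\le C_0(\log n)^{-3},\qquad \varepsilon_n^{-1}\le\psi^2\le\min\{C_0\log n,\ \varepsilon_n\,nah\}.\tag{2.2}
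$$

Define

$$
I_\alpha=\sup_{\lambda\ge0}\Big\{\lambda\psi\sqrt{v_\omega}-nE\big[e^{\lambda sK_\omega(W_1)}-1-\lambda sK_\omega(W_1)\big]\Big\},\qquad p_\alpha=\psi^{-1}e^{-I_\alpha}.\tag{2.3}
$$

Let $\langle x\rangle$ be the largest integer power of 2 not exceeding $x$, and put $r=\langle\psi\rangle$. Two barrier points lie in the same *cell* if they agree in all of the labels

$$
s,\quad r,\quad\langle a\rangle,\quad\langle h\rangle,\quad\lfloor r^2\log n\rfloor,\quad\Big\lfloor\frac{ra}{\langle a\rangle}\Big\rfloor,\quad\Big\lfloor\frac{rh}{\langle h\rangle}\Big\rfloor,\quad\Big\lfloor\frac{ru}{\langle a\rangle}\Big\rfloor,\quad\Big\lfloor\frac{ry}{\langle h\rangle}\Big\rfloor .\tag{2.4}
$$

The probability space is taken to be complete.

THEOREM 2.1. *Assume A.I and A.II, and let $\mathcal A$ be admissible. The probability that points of $\mathcal A$ are crossed for infinitely many $n$ is $0$ or $1$ according as*

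$$
\sum_Q\ \sup_{\alpha\in\mathcal A\cap Q}p_\alpha\tag{2.5}
$$

*converges or diverges. The sum is over the cells $Q$ that meet $\mathcal A$.*

Now let $E\subset D$ be any nonempty set. Let $N_n(r)$ be the least number of axis-parallel rectangles with sides $a_n/r$ and $h_n/r$ that cover $E$. Let $T_n$ stand for any one of $\sup_EZ_n$, $\sup_E(-Z_n)$ and $\sup_E|Z_n|$.

THEOREM 2.2. *Assume A.I–A.III.*

(i) *Put $L_n=\log N_n(1)+\log\log n$. If $m_n/L_n\to\infty$, then $\limsup_nT_n/\sqrt{2L_n}=1$ a.s.*

(ii) *Let $\psi_n$ be nondecreasing, with $\psi_n\to\infty$, $\psi_n^2=O(\log n)$ and $\psi_n^6=O(m_n)$. Then $P(T_n>\psi_n\text{ i.o.})$ is $0$ or $1$ according as*

$$
\sum_n\frac{\psi_n}{n}\,N_n(\psi_n)\,e^{-\psi_n^2/2}\tag{2.6}
$$

*converges or diverges.*

(iii) *Suppose that $m_n\ge c\log^3n$ and $N_n(1)\ge n^c$ for some $c>0$ and all large $n$. Then almost surely the set of limit points of*

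$$
\frac{T_n^2-2\log N_n(\sqrt{\log n})}{\log\log n}\tag{2.7}
$$

*is $[-1,3]$. In particular, its lower limit is $-1$ and its upper limit is $3$.*

The first-order statements that correspond to Theorem 2.1 of MRS are as follows.

COROLLARY 2.1. *Assume A.I–A.III, and let $g$ be uniformly continuous on $J'\times\mathbb R$.*

(i) *If $z\in J\times\mathbb R$, $g(z)>0$ and $m_n/\log\log n\to\infty$, then a.s.*
$$\limsup_n\ \pm\Big(\frac{na_nh_n^{1+2j}}{2\log\log n}\Big)^{1/2}\big\{\hat g_n^{(j)}(z)-\bar g_n^{(j)}(z)\big\}=\sigma_j(z).$$

(ii) *If $m_n/\log n\to\infty$ and $a_nh_n=O(n^{-c})$ for some $c>0$, then a.s.*
$$\lim_n\Big(\frac{na_nh_n^{1+2j}}{2\log(1/(a_nh_n))}\Big)^{1/2}\sup_{J\times\mathbb R}\big|\hat g_n^{(j)}-\bar g_n^{(j)}\big|=\sup_{J\times\mathbb R}\sigma_j .$$
*Moreover, there is a nonrandom set $D$ as in A.I such that, a.s. for all large $n$, the supremum on the left equals the supremum over $D$.*

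For the mode, put $z_u=(u,M(u))$ and

$$
\beta_n(u)=\frac{\bar g_n^{(1)}(z_u)}{|g^{(2)}(z_u)|},\qquad V_n(u)=(na_nh_n^3)^{1/2}\,\frac{|g^{(2)}(z_u)|}{\sigma_1(z_u)}\,\{M_n(u)-M(u)-\beta_n(u)\}.
$$

THEOREM 2.3. *Assume A.I–A.IV, with $j=2$ in A.II. Suppose that $a_n\log n=O(1)$, $\log^3n=O(na_nh_n^5)$ and $\sup_J|\beta_n|=O(\tau_{n1})$. Let $J_0\subset J$ be nonempty and let $E=\{z_u:u\in J_0\}$. Then the three parts of Theorem 2.2 hold with $V_n(u)$ in place of $Z_n(z_u)$. Their conditions involving $m_n$ are satisfied automatically.*

*Remark 2.1.* The level in Theorem 2.1 may depend on the location, so bias and weights are covered. The event $s(\hat g^{(j)}-g^{(j)})>t$ is the crossing of the level
$$\psi=nah^{1+j}\{t-s(\bar g^{(j)}-g^{(j)})\}/\sqrt{v_\omega},$$
and the test applies whenever these levels satisfy (2.2).

In Theorem 2.3, suppose that the kernels are symmetric and that $g^{(1)}$ is twice continuously differentiable near $\Gamma$. Then $\beta_n=O(a_n^2+h_n^2)$, and the required bound on $\beta_n$ follows from the bandwidth conditions of MRS.

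*Remark 2.2.* We use no moment of $Y_1$ and no density of $X_1$. In Corollary 2.1, the condition $na_n^2h_n^{1+2j}/\log n\to\infty$ of MRS is replaced by $m_n/\log\log n\to\infty$ or $m_n/\log n\to\infty$. The hypotheses of their Corollary 2.1 and of their uniform bound force polynomial decay of both bandwidths, and so imply our A.III(i). MRS state no counterpart of our A.III(ii), but Section 4 shows that the pointwise LIL needs some such condition.

## 3. Proofs

Enlarge the probability space to carry the arrival times $t_1<t_2<\cdots$ of a unit rate Poisson process independent of the sample. The points $(t_i,W_i)$ form a Poisson process $\Pi$ with intensity $\mu(dt,dw)=dt\,g(w)\,dw$. Write $\tilde\Pi=\Pi-\mu$, and let $\|\cdot\|$ be the norm of $L^2(\mu)$. Put

$$\xi_\omega(t,w)=1_{\{t\le n\}}K_\omega(w),\qquad S_\omega=(0,n]\times[u-a,u+a]\times[y-h,y+h].$$

Then $\xi_\omega$ vanishes outside $S_\omega$, and $\|\xi_\omega\|^2=v_\omega$.

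By (2.2), the points of $\mathcal A$ with a given $n$ meet only finitely many cells. We may therefore discard all points with $n$ below any fixed bound, and we do so without further comment. Constants may depend on $C_0$, $D$, $g$ and the kernels, but not on the barrier point.

The first lemma removes both the ranks and the fixed sample size.

LEMMA 3.1. *Assume A.I and A.II. There is a nonrandom $C$ such that, a.s. for all large $n$,*

$$\big|nah^{1+j}\hat g^{(j)}(\omega)-\Pi(\xi_\omega)\big|\le C\rho,\qquad \rho:=\max\{1,(m/\log n)^{1/2}\},$$

*for all $z\in J\times\mathbb R$, $a\le\varepsilon_n$ and $h\le C_0(\log n)^{-3}$ with $m\ge1$.*

PROOF. Consider the rectangles $B\subset J'\times\mathbb R$ of the grid with sides $\langle a\rangle,\langle h\rangle$. For each $n$ there are $O(\log^2n)$ such grids. The window $[u-2a,u+2a]\times[y-h,y+h]$ is covered by a bounded number of these rectangles.

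Given $q$ of the observations, the probability that some $B$ contains more than $l$ of them is at most

$$
\sum_B\frac{(qP(W_1\in B))^{l+1}}{(l+1)!}\le q\,(Cqah/l)^l .\tag{3.1}
$$

Take $q=n$, and let $l$ be of order a large multiple of $m+\log n$. By the Borel–Cantelli lemma, eventually every window contains at most $C(m+\log n)$ of $W_1,\dots,W_n$.

Next take the $q\le3\sqrt n\log n$ observations with $|i-n|\le\sqrt n\log n$, and let $l=\lceil9\rho\rceil$. We have $qah/\rho\le3(ah\log^3n)^{1/2}\to0$. If $\rho\ge\log n$, then (3.1) is at most $qn^{-9}$. If $\rho<\log n$, then $m<\log^3n$ and $Cqah\le n^{-1/3}$, so (3.1) is at most $qn^{-3}$. Hence eventually every window contains at most $C\rho$ of these observations. The number of $t_i\le n$ eventually differs from $n$ by less than $\sqrt n\log n$. Therefore

$$
\Big|\sum_{i\le n}K_\omega(W_i)-\Pi(\xi_\omega)\Big|\le C\rho .\tag{3.2}
$$

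Put $\delta=(\log n/(na))^{1/2}$, so that $\delta\le C/(\sqrt m\log n)$. Bernstein's inequality on a grid of mesh $1/n$, together with monotonicity, shows that a.s. for large $n$

$$|G_n(u)-G_n(u')-(u-u')|\le C\{(|u-u'|\log n/n)^{1/2}+\log n/n\}$$

for all $u,u'\in[0,1]$. For $|u-u'|\le2a$ the right side is at most $Ca\delta$. Hence the weights $k_1((G_n(u)-G_n(U_i))/a)$ and $k_1((u-U_i)/a)$ differ by at most $C\delta$ when $|u-U_i|\le2a$. By monotonicity of $G_n$, both vanish otherwise. The numerator of (1.1) is thus $\sum_{i\le n}K_\omega(W_i)+O(\delta(m+\log n))$.

The sum in the denominator of (1.1) is a Riemann sum over the whole support of $k_1$. It equals $na+O(1)=na(1+O(\delta))$. Since $\delta(m+\log n)\le C\rho$, the lemma follows from (3.2). □

The next bound is needed only for Corollary 2.1 and Theorem 2.3.

LEMMA 3.2. *Assume A.I, A.II, A.III(i) and $m_n/\log n\to\infty$. Let $H\subset J\times\mathbb R$, and suppose that $g\le\eta$ within a fixed positive distance of $H$. Then a.s.*
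$$\limsup_n\ \tau_{nj}^{-1}\sup_H|\hat g_n^{(j)}-\bar g_n^{(j)}|\le4\|K\|_2\sqrt\eta .$$

PROOF. By Lemma 3.1 it suffices to bound $|\tilde\Pi(\xi_\omega)|/(m_n\log n)^{1/2}$. For a rectangle $B$ of the $a_n\times h_n$ grid that meets $H$, let $B^*$ be the union of $B$ and its eight neighbours. Call $B$ light if $P(W_1\in B^*)\le n^{-4}$.

The probability that $(0,n]\times B^*$ contains two points of $\Pi$ for some light $B$ is at most $9n^{-2}$. So eventually $|\tilde\Pi(\xi_\omega)|\le C$ for all $z$ in light rectangles.

There are at most $9n^4$ other rectangles. In each of them take a lattice of $(n+1)^2$ points. Almost surely, moving $z$ to the nearest lattice point changes $\tilde\Pi(\xi_\omega)$ by $O(1)$ uniformly, because $K$ is Lipschitz. At the lattice points, apply Proposition 2.1(b) with $x=8\log n$ and $\|\xi_\omega\|^2\le\eta m_n\|K\|_2^2$. The Borel–Cantelli lemma completes the proof. □

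We now estimate the probability of a single crossing. In the setting of Proposition 2.1, suppose that $|f|\le1$. By (c), $\Pi(f)$ falls in any given unit interval with probability at most $C/\|f\|$. Hence, for every real $x$,

$$
E\big[e^{x-\Pi(f)};\ \Pi(f)\ge x\big]\le C/\|f\| .\tag{3.3}
$$

Applying this under $P_f$ gives

$$
P\{\Pi(f)\ge x\}\le C\|f\|^{-1}Ee^{\Pi(f)-x}.\tag{3.4}
$$

For $\alpha\in\mathcal A$ let $\kappa(\lambda)=\mu(e^{\lambda s\xi_\omega}-1-\lambda s\xi_\omega)$. Then $\kappa''(\lambda)=v_\omega(1+O(\lambda))$ for $0\le\lambda\le1$. Since $\psi^2=o(m)$, the supremum in (2.3) is attained at the solution $\lambda_\alpha$ of $\kappa'(\lambda)=\psi\sqrt{v_\omega}$, and

$$
\lambda_\alpha=\frac{\psi}{\sqrt{v_\omega}}\Big\{1+O\Big(\frac{\psi}{\sqrt m}\Big)\Big\},\qquad I_\alpha=\frac{\psi^2}2+O\Big(\frac{\psi^3}{\sqrt m}\Big).\tag{3.5}
$$

Set

$$f_\alpha=\lambda_\alpha s\xi_\omega,\qquad R_\alpha=\lambda_\alpha\{s\tilde\Pi(\xi_\omega)-\psi\sqrt{v_\omega}\}=\Pi(f_\alpha)-\mu(f_\alpha e^{f_\alpha}).$$

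Then $\Lambda_{f_\alpha}=e^{R_\alpha+I_\alpha}$. Also $\|f_\alpha\|_\infty\to0$ and $\|f_\alpha\|/\psi\to1$, uniformly as $n\to\infty$.

Since $\lambda_\alpha\rho\le C$ by (2.2), Lemma 3.1 yields a nonrandom $b>0$ with the following property. Almost surely, for all $\alpha\in\mathcal A$ with $n$ large,

$$
R_\alpha>b\ \Longrightarrow\ \alpha\text{ is crossed}\ \Longrightarrow\ R_\alpha>-b .\tag{3.6}
$$

Put $A_\alpha=\{R_\alpha>b\}$. We claim that

$$
P(A_\alpha)\asymp p_\alpha .\tag{3.7}
$$

The upper bound follows from (3.4). Under $P_{f_\alpha}$, the variable $R_\alpha$ has mean zero and variance $\asymp\psi^2$, and the error in Proposition 2.1(c) is $o(1/\psi)$. So
$$P(A_\alpha)\ge e^{-I_\alpha-b-1}P_{f_\alpha}(b<R_\alpha\le b+1)\ge cp_\alpha .$$

To pass from one point to a whole cell we need a routine chaining bound.

LEMMA 3.3. *Let $\Pi$ be a Poisson process on $(0,\infty)\times\mathbb R^2$ with intensity $\nu\le e\mu$, and let $\Theta\subset[-C_1,C_1]^4$. Let the functions $\varphi_\theta$, $\theta\in\Theta$, vanish outside a common set of finite measure and satisfy*

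$$\|\varphi_\theta\|_\infty+\|\varphi_\theta\|\le C_1,\qquad\|\varphi_\theta-\varphi_{\theta'}\|_\infty+\|\varphi_\theta-\varphi_{\theta'}\|\le C_1|\theta-\theta'| .$$

*Put $\mathcal M(\varphi)=\sup_x|(\Pi-\nu)(\varphi1_{\{t\le x\}})|$. For every $q>0$, $E\exp\{q\sup_\theta\mathcal M(\varphi_\theta)\}$ is bounded by a constant that depends only on $q$ and $C_1$.*

PROOF. By Doob's inequality, $Ee^{\mathcal M(\varphi)}\le4Ee^{|(\Pi-\nu)(\varphi)|}$. By Proposition 2.1(a), this is bounded in terms of $\|\varphi\|_\infty+\|\varphi\|$.

Take nets of mesh $2^{-k}$ in $\Theta$. Then $\sup_\theta\mathcal M(\varphi_\theta)\le\sum_{k\ge0}\mathcal M_k$, where $\mathcal M_k$ is the maximum of $\mathcal M$ over at most $C16^k$ functions whose two norms are at most $C2^{-k}$. Choose weights $\pi_k=c2^{-k/2}$ with sum one. Hölder's inequality gives

$$Ee^{q\sum_k\mathcal M_k}\le\prod_k\big(Ee^{q\mathcal M_k/\pi_k}\big)^{\pi_k}\le\prod_k(C16^k)^{\pi_k}<\infty .\qquad\square$$

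LEMMA 3.4. *Let $\mathcal Q$ be a nonempty subset of $\mathcal A$ contained in one cell. The outer probability that $R_\alpha>-b$ for some $\alpha\in\mathcal Q$ is at most $C\sup_{\mathcal Q}p_\alpha$.*

PROOF. Choose $\alpha_0\in\mathcal Q$ with $I_0\le\inf_{\mathcal Q}I_\alpha+1$, where the index 0 refers to $\alpha_0$. Throughout the cell we have $m\asymp m_0$, $\psi\asymp r$ and $\lambda_\alpha\asymp r/\sqrt m$. The parameter

$$\theta=r\Big(\frac{u-u_0}{a_0},\ \frac{y-y_0}{h_0},\ \frac a{a_0}-1,\ \frac h{h_0}-1\Big)$$

stays bounded. By A.II,

$$
|K_\omega-K_{\omega'}|\le Cr^{-1}|\theta-\theta'|\,1_B\tag{3.8}
$$

for a rectangle $B$ with $P(W_1\in B)\le Ca_0h_0$. The sample sizes lie in an interval $[n_-,n_+]$ of length at most $Cn_0/r^2$. In particular, $\|\xi_\omega-\xi_{\omega_0}\|\le C\sqrt m/r$.

We first replace all the $\lambda_\alpha$ by $\lambda_0$. Fix $\alpha\in\mathcal Q$, with its function $\kappa$, and put

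$$H(\lambda)=\lambda\kappa'(\lambda)-\kappa(\lambda)=\mu(\chi(\lambda s\xi_\omega)),\qquad\chi(x)=xe^x-e^x+1 .$$

Then $H(\lambda_\alpha)=I_\alpha$, and $H'(\lambda)\asymp\lambda m$ on $(0,1]$. For bounded arguments, $|\chi(x)-\chi(x')|\le C|x-x'|(|x|+|x'|)$. Hence
$$|H(\lambda_0)-I_0|\le C\lambda_0^2m/r\le Cr.$$

Define $\lambda'\le\lambda_\alpha$ by $H(\lambda')=I_0-1$. Then $\lambda'\asymp r/\sqrt m$, and so $|\lambda'-\lambda_0|\le C/\sqrt m$.

Suppose that $R_\alpha>-b$. Then $s\tilde\Pi(\xi_\omega)>\kappa'(\lambda')-b/\lambda_\alpha$. With $f=\lambda_0s\xi_\omega$, Taylor's formula for $\kappa$ at $\lambda'$ gives

$$\log\Lambda_f\ge\lambda_0\kappa'(\lambda')-\kappa(\lambda_0)-C\ge H(\lambda')-Cm(\lambda_0-\lambda')^2-C\ge I_0-C .$$

Put $\Pi^0=\Pi-e^{f_0}\mu$. Since $e^f-e^{f_0}\ge(f-f_0)e^{f_0}$, we also have $\log\Lambda_f\le I_0+R_0+\Pi^0(f-f_0)$. The event in the lemma therefore implies

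$$
R_0+\sup_{\mathcal Q}|\Pi^0(f-f_0)|\ge-C .\tag{3.9}
$$

Split the space into the parts $\{t\le n_0/2\}$ and $\{t>n_0/2\}$. Let $\Delta_1,\Delta_2$ be the suprema in (3.9) with the integral restricted to the first and the second part. Then (3.9) implies $R_0\ge-C-2\Delta_i$ for $i=1$ or $i=2$.

Under $P_{f_0}$ the two parts of $\Pi$ are independent, and each part carries half of $\|f_0\|^2$. Condition on part $i$ and apply (3.3) to the other part. This gives

$$
P(R_0\ge-C-2\Delta_i)=e^{-I_0}E_{f_0}\big[e^{-R_0};\ R_0\ge-C-2\Delta_i\big]\le Cp_0\,E_{f_0}e^{2\Delta_i}.
$$

It remains to bound the last expectation. We have

$$s(f-f_0)=\lambda_0(K_\omega-K_{\omega_0})1_{\{t\le n\}}+\lambda_0K_{\omega_0}\big(1_{\{t\le n\}}-1_{\{t\le n_0\}}\big).$$

By (3.8), Lemma 3.3 applies to the family $\lambda_0(K_\omega-K_{\omega_0})1_{\{t\le n_+\}}$. It also applies to the single function $\lambda_0K_{\omega_0}1_{\{n_-<t\le n_+\}}$, whose squared norm is at most $C\lambda_0^2m/r^2\le C$. Both statements remain true after restriction to either part. By the Cauchy–Schwarz inequality, $E_{f_0}e^{2\Delta_i}\le C$. □

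For the divergent case we must know that distinct cells give well separated functions. Consider the group of maps $\Phi(x_1,x_2)=(e^{\ell_1}x_1+\zeta_1,\ e^{\ell_2}x_2+\zeta_2)$, and write $|\Phi|=\max_i\max(|\ell_i|,|\zeta_i|)$.

LEMMA 3.5. *Under A.II, $\inf_{x\in\mathbb R}\|K-x\,K\circ\Phi\|_2\ge c\min(1,|\Phi|)$.*

PROOF. Let $\mathcal U_\Phi K=e^{(\ell_1+\ell_2)/2}K\circ\Phi$ and $\varrho(\Phi)=\min_\pm\|K\pm\mathcal U_\Phi K\|_2$. Since $\mathcal U_\Phi$ is unitary, the infimum in the lemma is at least $\varrho(\Phi)/\sqrt2$, and $\varrho(\Phi^N)\le N\varrho(\Phi)$.

The function $\varrho$ is continuous. If $\varrho(\Phi)=0$, then $\Phi$ preserves the smallest axis-parallel rectangle containing the support of $K$, so $\Phi$ is the identity. As $|\Phi|\to\infty$, the inner product of $K$ and $\mathcal U_\Phi K$ tends to zero, because $K$ is bounded with compact support. Hence $\varrho\ge c$ on $\{|\Phi|\ge e^{-2}\}$.

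If $0<|\Phi|\le1$, take $N=\lceil1/|\Phi|\rceil$. The parameters of $\Phi^N$ are $N\ell_i$ and $\zeta_i\sum_{k=0}^{N-1}e^{k\ell_i}$, so $|\Phi^N|\ge e^{-2}$. Thus $\varrho(\Phi)\ge c/N\ge c|\Phi|/2$. □

LEMMA 3.6. *Let $\mathcal B\subset\mathcal A$ be finite, with at most one point in each cell, and put $p(\mathcal B)=\sum_{\mathcal B}p_\alpha$. Then*
$$\sum_{\alpha,\alpha'\in\mathcal B}P(A_\alpha\cap A_{\alpha'})\le C\{p(\mathcal B)+p(\mathcal B)^2\}.$$

PROOF. We drop the index $\alpha$, and mark with a prime the quantities that belong to $\alpha'$. Call $\alpha$ and $\alpha'$ *neighbours* if $\|f'1_S\|>1/\psi$ and $\|f1_{S'}\|>1/\psi'$.

*Pairs that are not neighbours.* By symmetry, suppose that $f''=f'1_S$ has $\|f''\|\le1/\psi$. Then $\|f'-f''\|\ge c\psi'$. Condition on the restriction of $\Pi$ to $S$, and apply (3.4) outside $S$. The conditional probability of $A'$ is at most $Cp'\Lambda_{f''}$. The event $A$ is determined by that restriction. A second use of (3.4), now under $P_{f''}$, gives

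$$
P(A\cap A')\le Cp'P_{f''}(A)\le Cpp'E[\Lambda_f\Lambda_{f''}]=Cpp'\exp\mu\big((e^f-1)(e^{f''}-1)\big)\le Cpp',\tag{3.10}
$$

because $\|f\|\,\|f''\|\le C$.

*A bound for all pairs.* Let $\bar f=(f+f')/2$. By Proposition 2.1(a),

$$Ee^{(R+R')/2}=e^{-(I+I')/2}\exp\big\{-\tfrac12\mu\big((e^{f/2}-e^{f'/2})^2\big)\big\}\le(\psi\psi'pp')^{1/2}e^{-c\|f-f'\|^2}.$$

By (3.4) and Markov's inequality, $P(A\cap A')\le C(1+\|\bar f\|)^{-1}Ee^{(R+R')/2}$. Both $\psi$ and $\psi'$ are at most $C(\|\bar f\|+\|f-f'\|)$. After decreasing $c$, we obtain

$$
P(A\cap A')\le C(p+p')\,e^{-c\|f-f'\|^2}.\tag{3.11}
$$

*Counting neighbours.* We claim that, for each $\alpha$ and each $d\ge1$, at most $Cd^C$ neighbours $\alpha'\in\mathcal B$ satisfy $\|f-f'\|\le d$. Let $\varepsilon>0$ be a small constant.

Suppose first that $d\ge\varepsilon\psi$. Then $\psi,\psi'\le Cd$. With $|\cdot|$ denoting volume, we have $\|f'1_S\|^2\le C\psi'^2|S\cap S'|/|S'|$, and symmetrically. Neighbours therefore satisfy

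$$|S\cap S'|\ge c(\psi\psi')^{-2}\max(|S|,|S'|).$$

So the two boxes intersect, and the ratios $n/n'$, $a/a'$, $h/h'$ and their reciprocals are at most $Cd^4$. Each label of $\alpha'$ in (2.4) then has at most $Cd^C$ possible values.

Suppose now that $d<\varepsilon\psi$. Then $\psi'\asymp\psi$. In comparing the parameters we may assume $n\le n'$. On $\{t>n\}$ we get $(1-n/n')\|f'\|^2\le d^2$, so $|\log(n'/n)|\le Cd^2/\psi^2$.

On $\{t\le n\}$, use the lower bound for $g$ on both windows, the relation $\lambda^2m\asymp\psi^2$, and a change of variables. They give $\|K-x\,K\circ\Phi\|_2\le Cd/\psi$ for some real $x$, where

$$\Phi(x_1,x_2)=\Big(\frac{ax_1+u'-u}{a'},\ \frac{hx_2+y'-y}{h'}\Big).$$

For $\varepsilon$ small, Lemma 3.5 yields $|\Phi|\le Cd/\psi$. Thus the first four labels in (2.4) have $O(1)$ possible values, the fifth has $O(d^2)$, and each of the last four has $O(d)$. This proves the claim.

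By the claim, the sum of $e^{-c\|f-f'\|^2}$ over the neighbours of any $\alpha$ is bounded. Summing (3.11) over pairs of neighbours, and (3.10) over the remaining pairs, proves the lemma. □

PROOF OF THEOREM 2.1. Suppose that (2.5) converges. By Lemma 3.4 and the Borel–Cantelli lemma, a.s. only finitely many cells contain an $\alpha\in\mathcal A$ with $R_\alpha>-b$. A cell involves only finitely many $n$, so (3.6) gives the assertion.

Suppose that (2.5) diverges. From each cell choose a point of $\mathcal A$ whose $p_\alpha$ is at least half the supremum. By (3.7), Lemma 3.6 and Proposition 2.1(d), infinitely many of the corresponding events $A_\alpha$ occur with positive probability. Each $n$ belongs to only finitely many chosen points. So by (3.6), with positive probability chosen points are crossed for infinitely many $n$. This event depends only on the sample, and it is invariant under finite permutations of the sample. By the Hewitt–Savage law it has probability one. □

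PROOF OF THEOREM 2.2. We apply Theorem 2.1 to the points $((n,a_n,h_n,z),s,\psi_n)$, $z\in E$, with the sign or signs appropriate to $T_n$. Since $N_n(1)\le C/(a_nh_n)\le Cn$, all the families used below are admissible.

Two consequences of A.III(ii) will be used. First,

$$
N_{n'}(r')\le C(r'/r)^2N_n(r)\qquad(1\le r\le r',\ \ 1/3\le n'/n\le3).\tag{3.12}
$$

Second, fix $r=O(\sqrt{\log n})$ and a value of $\lfloor r^2\log n\rfloor$. Over the corresponding $n$, the bandwidths vary by factors $1+O(r^{-2})$. So the barrier points with these two labels, if there are any, occupy $\asymp N_n(r)$ cells.

By the $k$th block we mean $\{n:2^k\le n<2^{k+1}\}$. A cell meets at most two blocks.

*Part (i).* Take $\psi_n^2=2\gamma L_n$ with $\gamma>0$. Let $N$ and $L$ be the values of $N_n(1)$ and $L_n$ at $n=2^k$. The $k$th block meets between $cN$ and $CL^2N$ cells. On it, $p_\alpha=e^{-(\gamma+o(1))L}$ by (3.5), and $Ne^{-L}\asymp1/k$. For $\gamma>1$ the block contributes $O(k^{-(1+\gamma)/2})$ to (2.5). For $\gamma<1$ it contributes at least $c/k$. This proves (i).

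*Part (ii).* Now (3.5) gives $p_\alpha\asymp\psi_n^{-1}e^{-\psi_n^2/2}$. Put $q_n(\psi)=\psi N_n(\psi)e^{-\psi^2/2}$. The function $\psi^4e^{-\psi^2/2}$ decreases on $[2,\infty)$, so (3.12) implies

$$
q_{n'}(\psi')\le C(\psi/\psi')\,q_n(\psi)\qquad(2\le\psi\le\psi',\ \ 1/3\le n'/n\le3).\tag{3.13}
$$

Divide the integers into maximal runs on which $r=\langle\psi_n\rangle$ and $\lfloor r^2\log n\rfloor$ are constant. A run with first element $l$ contributes $\asymp r^{-2}q_l(\psi_l)$ to (2.5). The sum of $1/n$ over the run is $O(r^{-2})$. So by (3.13), convergence of (2.5) implies convergence of (2.6).

Conversely, (3.13) gives

$$r^{-2}q_l(\psi_l)\le C\sum_{le^{-1/r^2}\le n\le l}\frac{\psi_n}{r}\cdot\frac{q_n(\psi_n)}n .$$

For each $r$, a given $n$ appears on the right for at most two runs, and it appears only if $r>\psi_n/2$. The sum of $\psi_n/r$ over such powers of two is at most 4. So convergence of (2.6) implies convergence of (2.5).

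*Part (iii).* Write $N_n^*=N_n(\sqrt{\log n})$. For real $\gamma$ take

$$\psi_n^2=2\log N_n^*+\gamma\log\log n\asymp\log n .$$

By (3.5), $p_\alpha\asymp(\log n)^{-(1+\gamma)/2}/N_n^*$. The $k$th block meets $\asymp kN_{2^k}^*$ cells, so it contributes $\asymp k^{(1-\gamma)/2}$ to (2.5). The series converges exactly when $\gamma>3$. Hence a.s. $T_n>\psi_n$ holds finitely often for $\gamma>3$, and infinitely often for $\gamma\le3$.

The points with one fixed $n$ occupy $\asymp N_n^*$ cells. By Lemma 3.4, the probability that $R_\alpha>-b$ for one of them is $O((\log n)^{-(1+\gamma)/2})$. For $\gamma>-1$ this tends to zero. By (3.6), $T_n\le\psi_n$ then holds infinitely often a.s.

Now let $\gamma<-1$. For fixed $n$, choose one point from each of these cells. Group the points according to the rectangle of the $\langle a_n\rangle\times\langle h_n\rangle$ grid that contains $z$. A group $\mathcal B$ has $O(\log n)$ points, so $p(\mathcal B)\le1$. The Cauchy–Schwarz inequality, (3.7) and Lemma 3.6 give
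$$P\Big(\bigcup_{\alpha\in\mathcal B}A_\alpha\Big)\ge c\,p(\mathcal B).$$

Classify the rectangles by their two indices modulo 6. Different groups in one class have disjoint boxes $S_\omega$, so their events are independent. One class contains at least $1/36$ of the points. Thus

$$P(\text{no }A_\alpha\text{ occurs at time }n)\le\exp\{-c(\log n)^{-(1+\gamma)/2}\}.$$

This is summable along $n_k=\lfloor\exp(k^{1/3})\rfloor$. So a.s. $T_{n_k}>\psi_{n_k}$ for all large $k$.

To fill the gaps, we show that a.s.

$$
\max_{n_k\le n\le n_{k+1}}\ \sup_D|Z_n-Z_{n_k}|=O\big((\log n_k)^{-1/2}\big).\tag{3.14}
$$

Let $\varphi_{n,z}=\xi_\omega/\|\xi_\omega\|$ with $\omega=(n,a_n,h_n,z)$. By Lemma 3.1, $Z_n(z)=\tilde\Pi(\varphi_{n,z})+O((\log n)^{-1/2})$ uniformly on $D$. In the range of (3.14) we have $n/n_k=1+O((\log n)^{-2})$, and the bandwidth ratios are $1+O(1/\log n)$. Hence

$$\|\varphi_{n,z}-\varphi_{n_k,z}\|\le C/\log n,\qquad\|\varphi_{n,z}-\varphi_{n_k,z}\|_\infty\le Cm_n^{-1/2}\le C(\log n)^{-3/2}.$$

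Apply Proposition 2.1(b) with $x=5\log n$ on a net in $D$ of mesh $(a_n/n,h_n/n)$, which has $O(n^3)$ points. Passing from $z$ to the net costs $O(m_n^{-1/2})$ a.s. The Borel–Cantelli lemma gives (3.14).

By part (i), $T_n=O(\sqrt{\log n})$. So $T_n^2-T_{n_k}^2=O(1)$ in the range of (3.14), and by (3.12) also $\log N_n^*-\log N_{n_k}^*=O(1)$. It follows that $T_n$ is eventually positive, and that (2.7) has lower limit $-1$ and upper limit $3$. The successive differences of (2.7) tend to zero, so every intermediate value is a limit point. □

PROOF OF COROLLARY 2.1. Part (i) is Theorem 2.2(i) with $E=D=\{z\}$.

For (ii), uniform continuity and integrability imply that $g(u,y)\to0$ as $|y|\to\infty$, uniformly on $J$. So $D=\{z\in J\times\mathbb R:g(z)\ge\eta\}$ is allowed in A.I for small $\eta>0$. Put $\bar\sigma=\sup_{J\times\mathbb R}\sigma_j>0$.

Since $\log(1/(a_nh_n))\asymp\log n$, Lemma 3.2 shows that the normalized supremum outside $D$ has upper limit less than $\bar\sigma/2$ if $\eta$ is small. On $D$, its upper limit is at most $\bar\sigma$ by Theorem 2.2(i).

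For the lower limit, fix a small $\varepsilon>0$ and a nondegenerate rectangle in $D$ on which $\sigma_j\ge(1-\varepsilon)\bar\sigma$. It contains at least $c/(a_nh_n)$ points with disjoint boxes $S_\omega$. Take $\psi_n^2=2(1-\varepsilon)\log(1/(a_nh_n))$. By independence, (3.5) and (3.7), the probability that none of the corresponding $A_\alpha$ occurs is at most $\exp\{-c(a_nh_n)^{-\varepsilon/2}\}$. This is summable. By (3.6), the lower limit is at least $(1-\varepsilon)^{3/2}\bar\sigma$. Both assertions follow. □

PROOF OF THEOREM 2.3. Assumption A.II for $j=2$ implies A.II for $j=0,1$. By Lemma 3.2, a.s.

$$\sup_{J\times\mathbb R}|\hat g_n^{(j)}-\bar g_n^{(j)}|=O(\tau_{nj}),\qquad j=0,1,2 .$$

The case $j=0$ and A.IV give $\sup_J|M_n-M|\to0$. Near $\Gamma$, integration by parts gives $\bar g_n^{(2)}=g^{(2)}+O(a_n+h_n)$. By hypothesis, $\tau_{n2}=O(1/\log n)$. Hence $\hat g_n^{(2)}=g^{(2)}+O(1/\log n)$, uniformly over the points of $J\times\mathbb R$ near $\Gamma$.

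Since $\hat g_n^{(1)}(u,M_n(u))=0$, we have

$$M_n(u)-M(u)=-\hat g_n^{(1)}(z_u)\big/\hat g_n^{(2)}(u,y_n)$$

for some $y_n$ between $M(u)$ and $M_n(u)$. By the assumption on $\beta_n$, the numerator is $O(\tau_{n1})$ uniformly in $u$. So $y_n-M(u)=O(\tau_{n1})=O(h_n/\log n)$, and the denominator is $g^{(2)}(z_u)+O(1/\log n)$.

For $j=1$ we also have $v_\omega=m_n\sigma_1^2(z_u)\{1+O(a_n+h_n)\}$ on $\Gamma$. Combining these estimates, with $Z_n$ defined for $j=1$, we obtain

$$
\sup_{u\in J}|V_n(u)-Z_n(z_u)|=O\big((\log n)^{-1/2}\big)\quad\text{a.s.}\tag{3.15}
$$

An error of this size does not affect parts (i) and (iii) of Theorem 2.2. In part (ii) it is $O(1/\psi_n)$. For each integer $l$, the sequence $\psi_n+l/\psi_n$ is eventually nondecreasing, and the terms of its series (2.6) are comparable with those for $\psi_n$. Applying Theorem 2.2(ii) to these countably many sequences proves (ii) for $V_n$. □

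## 4. Concluding remarks

*Two examples.* If $E$ is a nondegenerate rectangle, then $N_n(r)\asymp r^2/(a_nh_n)$. Under the conditions of Theorem 2.2(iii), the sequence

$$\frac{\sup_EZ_n^2-2\log(1/(a_nh_n))}{\log\log n}$$

therefore has a.s. limit set $[1,5]$.

Next assume the conditions of Theorem 2.3, with $M$ Lipschitz and nonconstant on $J$, $h_n=O(a_n)$, and $h_n=O(n^{-c})$ for some $c>0$. The modal curve then has $N_n(r)\asymp r/h_n$, and

$$\frac{\sup_JV_n^2-2\log(1/h_n)}{\log\log n}$$

has a.s. limit set $[0,4]$. This supplies both the constant and the second-order term for the order bound in Theorem 2.2(ii) of MRS.

*The exponent 3 in Theorem 2.2(iii) cannot be lowered.* Take $j=0$, nonnegative kernels, a rectangle $E$, and $a_n=h_n$ with $m_n=(\log n)^\beta$, $1<\beta<3$. For $s=1$ we have $\kappa(\lambda)\ge\lambda^2v_\omega/2+c\lambda^3m_n$. Hence $I_\alpha\le\psi^2/2-c\psi^3/\sqrt{m_n}$.

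For the levels used in the proof of (iii), $p_\alpha$ gains a factor of at least $\exp\{c(\log n)^{(3-\beta)/2}\}$. So (2.5) diverges for every $\gamma$, and for $T_n=\sup_EZ_n$ the upper limit of (2.7) is $+\infty$. In this range the exponent $I_\alpha$ of Theorem 2.1 cannot be replaced by $\psi^2/2$.

*Condition A.III(ii) cannot be omitted from the pointwise LIL.* Take $j=0$ and a fixed $z\in D$. Let $(a_n,h_n)$ run, in each block $2^k\le n<2^{k+1}$, through all pairs of powers of two that lie in $[n^{-0.22},n^{-0.21}]\times[n^{-0.24},n^{-0.23}]$ throughout that block. These sequences satisfy the bandwidth conditions stated by MRS for $j=0$.

For $\psi_n^2=2\gamma\log\log n$, the block meets $k^{2+o(1)}$ cells, and $p_\alpha=k^{-\gamma+o(1)}$. Theorem 2.1 gives

$$\limsup_nZ_n(z)/\sqrt{2\log\log n}=\sqrt3\quad\text{a.s.}$$

The constant 1 in the LIL of MRS therefore depends on a regularity of the bandwidths, which their proof uses tacitly.

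We have not treated discontinuous kernels, the endpoints $u=0,1$, or levels with $\psi^2\asymp nah$. For the lower envelope of $T_n$, Theorem 2.2(iii) gives the second-order constant but not a series test.
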